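# ON THE SET OF POINTS WHERE A SUP-NORM ADAPTIVE ESTIMATOR CAN BE SHARP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function from a periodic $L_2$-Sobolev class with unknown smoothness and radius is estimated in Gaussian white noise, under a fixed power loss. The exact adaptive constants for the pointwise and sup-norm risks are known, and were obtained with two different estimators. It is shown that one estimator can attain the sup-norm constant, together with the pointwise constant at each point of a given set, if and only if this set has packing dimension zero. More generally, the pointwise constants compatible with sup-norm adaptation are described by the upper local dimensions of probability measures, and are attained by explicit estimators. As an application, the exact adaptive sup-norm constant is found, at every order below $m$, on the scale of nonperiodic Sobolev classes of orders $1,\dots,m$. For squared loss it is determined by the endpoints of the interval. The limiting loss of efficiency on this scale is of order $\sqrt m$, whereas it is bounded in the periodic case.

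*AMS subject classifications.* 62G05, 62G20, 28A80.

*Key words and phrases.* Gaussian white noise, Sobolev class, simultaneous adaptation, exact constants, packing dimension, boundary effect.

## 1. Introduction

Exact constants in adaptive estimation are usually found for one risk at a time. On the $L_2$-Sobolev classes this was done for the $L_2$ risk by Efroimovich and Pinsker (1984), and for the pointwise and sup-norm risks by Tsybakov (1998). The pointwise result sharpens the logarithmic payment for adaptation discovered by Lepski (1990) [see also Brown and Low (1996)]. Its Hölder counterpart is due to Lepski and Spokoiny (1997), and general linear functionals are treated by Klemelä and Tsybakov (2001).

The two results of Tsybakov (1998) have a common form. Let $\varepsilon$ be the noise level and $p$ the power of the loss, and let the largest smoothness in the scale tend to infinity. On the periodic class of smoothness $\beta$ and radius $L$, the best adaptive error is

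$$C(\beta,L)\big(\alpha\,\varepsilon^2\log(1/\varepsilon)\big)^{(2\beta-1)/4\beta},$$

where $\alpha=p$ at a fixed point and $\alpha=p+2$ in sup-norm. We call $\alpha$ the *level*. The two levels are attained by different estimators, but a statistician reports only one curve. Can a single curve be sharp in both senses, and at how many points?

This paper answers the question on the periodic classes. The level is understood as an upper limit as $\varepsilon\to0$, with the class and the point fixed. On the unbounded scale of smoothness the answer has three parts.

1. An estimator that is sharp in sup-norm can be sharp at every point of a set $A$ if and only if the packing dimension $\dim_P A$ is zero. In general, the best level that it can have throughout a nonempty set $A$ is $p+2\dim_P A$.

2. Each probability measure $\mu$ gives an explicit estimator that is sharp in sup-norm and has level at most $p+2d_\mu(x)$ at every $x$. Here $d_\mu$ is the upper local dimension of $\mu$, truncated at 1. Conversely, for each estimator that is rate adaptive in sup-norm there is one measure $\mu$ such that its level is at least $p+2d_\mu(x)$, at all points and on all classes.

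3. Insisting on pointwise sharpness on a set of positive packing dimension costs a power of $\varepsilon$ in sup-norm on all sufficiently smooth classes. If $p\le2$ and the set has positive measure, no adaptation of the sup-norm exponent remains.

The first two statements are also proved for bounded scales of smoothness.

Exceptional points arise naturally when periodicity is dropped. For classes of integer order, the two endpoints are harder to estimate than interior points, but they form a set of dimension zero and admit a lower level. We compute the resulting sup-norm constant on a finite scale. For $p\ge2$ the endpoints determine it on every class but the smoothest.

Simultaneous estimation under several losses has mainly been studied in terms of rates. Cai, Low and Zhao (2007) found a logarithmic trade-off between integrated and pointwise squared errors on a fixed Besov class. Cai and Low (2005) interpolated between these two risks by shrinking neighborhoods. Schmidt-Hieber (2013) constructed one estimator that is rate adaptive on Hölder classes in all $L_r$ norms, $1\le r\le\infty$. In our problem the two adaptive rates coincide, and the conflict appears only in the constants. The smallness of the exceptional set recalls the theorem of Le Cam (1953) on superefficiency, although here the set consists of locations and not of parameter values. To our knowledge, this set has not been studied before.

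## 2. The model and definitions

The observations are

$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1,$$

where $W$ is a standard Wiener process. Their law and expectation are $P_f$ and $E_f$. Put $\ell=\log(1/\varepsilon)$. Limits are taken as $\varepsilon\to0$ unless stated otherwise.

Except in the nonperiodic problem of Section 4, we identify $[0,1]$ with the circle $\mathbb T$. With $\theta_k=\int_0^1f(t)e^{-2\pi ikt}dt$, the Sobolev class is the set of continuous real functions

$$\mathcal W(\beta,L)=\Big\{f:\ \sum_{k\in\mathbb Z}|2\pi k|^{2\beta}|\theta_k|^2\le L^2\Big\},\qquad \beta>1/2,\ L>0.$$

An estimator is a family $T=(T_\varepsilon)$ with $T_\varepsilon(x)$ jointly measurable in $(Y,x)$. The norm $\|\cdot\|_\infty$ is the supremum over all points, and probability measures are completed so that such suprema are measurable. Fix $p>0$ and define

$$R_x(T;\beta,L)=\sup_{f\in\mathcal W(\beta,L)}\big(E_f|T_\varepsilon(x)-f(x)|^p\big)^{1/p},$$

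$$R_\infty(T;\beta,L)=\sup_{f\in\mathcal W(\beta,L)}\big(E_f\|T_\varepsilon-f\|_\infty^p\big)^{1/p}.$$

Let

$$b_\beta^2=\frac1\pi\int_0^\infty\frac{t^{2\beta}\,dt}{(1+t^{2\beta})^2},\qquad v_\beta^2=\frac1\pi\int_0^\infty\frac{dt}{(1+t^{2\beta})^2}.$$

Then $v_\beta^2=(2\beta-1)b_\beta^2$ [Tsybakov (1998), (5.3)]. For $a>0$ put

$$\psi(a)=\min_{h>0}\Big\{Lb_\beta h^{\beta-1/2}+v_\beta\,\varepsilon h^{-1/2}(a\ell/\beta)^{1/2}\Big\}=2\beta Lb_\beta\,h(a)^{\beta-1/2},\tag{2.1}$$

where the minimizer is

$$h(a)=\Big(\frac{a\varepsilon^2\ell}{L^2\beta(2\beta-1)}\Big)^{1/2\beta}.$$

Set $\psi(0)=0$. The dependence on $\varepsilon,\beta,L$ is suppressed. The pointwise and sup-norm normalizing factors of Tsybakov (1998) are $\psi(p)$ and $\psi(p+2)$.

**Definition 1.** The *level* of $T$ at $x$ on $\mathcal W(\beta,L)$ is

$$\alpha_T(x;\beta,L)=\inf\Big\{a>0:\ \limsup_{\varepsilon\to0}R_x(T;\beta,L)/\psi(a)\le1\Big\},$$

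with $\inf\varnothing=\infty$.

Fix the upper end $\beta^*\in(1/2,\infty]$ of the scale and write

$$p_\beta=p(1-\beta/\beta^*).$$

Thus $p_\beta=p$ when $\beta^*=\infty$. Corrections of this kind for bounded scales appear in Lepski and Spokoiny (1997) and Klemelä and Tsybakov (2001).

**Definition 2.** An estimator $T$ is

- *sharp at $x$* if $\alpha_T(x;\beta,L)\le p_\beta$ for all $\beta<\beta^*$ and $L>0$;
- *sharp in sup-norm* if $\limsup R_\infty(T;\beta,L)/\psi(p_\beta+2)\le1$ for all $\beta<\beta^*$ and $L>0$;
- *weakly adaptive* if

$$\big(E_0\|T_\varepsilon\|_\infty^p\big)^{1/p}=O\big(\varepsilon^{1-1/(2\beta)}\big)\quad\text{for every }\beta<\beta^*.\tag{2.2}$$

Condition (2.2) concerns only the function $f=0$. It holds for any estimator that attains the sup-norm rates on the scale, even up to logarithmic factors. In particular, it holds for estimators that are sharp in sup-norm. With $\beta^*=\infty$, it also holds for the sup-norm estimator of Tsybakov (1998).

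**Remark 1.** Neither benchmark in Definition 2 can be lowered on any class. For the sup-norm this is part of Theorem 2. If $T$ is sharp at $x$, then the constant curve $t\mapsto T_\varepsilon(x)$ is weakly adaptive, and Theorem 2 shows that the level at $x$ equals $p_\beta$.

**Remark 2.** Tsybakov (1998) takes $L$ as known and proves bounds uniform over a growing grid of values of $\beta$. Here both parameters range over a continuum, and they are fixed when the limit is taken. No uniformity in $x$ is required in Definition 1.

The upper box dimension of $A\subset\mathbb T$ is $\limsup_{h\to0}\log N(A,h)/\log(1/h)$, where $N(A,h)$ is the least number of intervals of length $h$ covering $A$. The packing dimension $\dim_P A$ is the infimum of those $t\ge0$ for which $A$ is covered by countably many sets of upper box dimension at most $t$ [Tricot (1982)]. For a probability measure $\mu$ on $\mathbb T$ define

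$$\mu_h(x)=\max\{h,\ \mu([x-h,x+h])\},\qquad d_\mu(x)=\limsup_{h\to0}\frac{\log\mu_h(x)}{\log h}\in[0,1].$$

## 3. Simultaneous pointwise and sup-norm adaptation

Consider the set of bandwidths

$$H=\{e^{-j/\ell}:j=1,2,\dots\}\cap[\varepsilon^2,1/\ell],$$

which has at most $2\ell^2$ elements. For $h\in H$ put $\gamma(h)=\ell/\log(1/h)\ge1/2$, and take a continuous version of the spline-type estimator

$$\hat f_h(x)=\sum_{k\in\mathbb Z}\frac{\hat\theta_k\,e^{2\pi ikx}}{1+|2\pi kh|^{2\gamma(h)}},\qquad \hat\theta_k=\int_0^1e^{-2\pi ikt}\,dY(t).\tag{3.1}$$

Let $\sigma_h(x)$ be its standard deviation. Given nonrandom Borel functions $\lambda_h\ge0$, define the thresholds

$$\eta_h(x)=\sigma_h(x)\big(\lambda_h(x)^{1/2}+\ell^{1/4}\big).$$

List $H$ as $h_1>\dots>h_J$. Put $u_1=\hat f_{h_1}$ and, for $j\ge2$,

$$u_j(x)=\text{the point of }\big[\hat f_{h_j}(x)-\eta_{h_j}(x),\ \hat f_{h_j}(x)+\eta_{h_j}(x)\big]\text{ nearest to }u_{j-1}(x).\tag{3.2}$$

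The estimator is $f^*=u_J$. We denote it by $f^*_\mu$ when $\lambda_h$ is

$$\lambda_h^\mu(x)=p\log_+(h^*/h)+2\log\big(1/\mu_h(x)\big),\qquad h^*=\varepsilon^{1/\beta^*}.\tag{3.3}$$

It depends on $p,\beta^*$ and $\mu$, but not on $\beta$ or $L$.

Rule (3.2) is a variant of the method of Lepski (1990), in the interval form of Goldenshluger and Nemirovski (1997). Each step is a limited translation in the sense of Efron and Morris (1971). The measure $\mu$ distributes the error probability over locations, as the weights do in model selection [Barron, Birgé and Massart (1999)].

**Theorem 1.** *Let $\mu$ be a probability measure on $\mathbb T$. For every $L>0$ and every finite $\beta\in(1/2,\beta^*]$,*

$$\limsup_{\varepsilon\to0}R_\infty(f^*_\mu;\beta,L)/\psi(p_\beta+2)\le1.\tag{3.4}$$

*If $\beta<\beta^*$, then also*

$$\alpha_{f^*_\mu}(x;\beta,L)\le p_\beta+2d_\mu(x)\quad\text{for all }x\in\mathbb T.\tag{3.5}$$

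**Theorem 2.** *Let $T$ be weakly adaptive. There is a probability measure $\mu$ on $\mathbb T$ such that*

$$\alpha_T(x;\beta,L)\ge p_\beta+2d_\mu(x)\quad\text{for all }x\in\mathbb T,\ \beta\in(1/2,\beta^*),\ L>0.\tag{3.6}$$

*For the same $\beta$ and $L$,*

$$\liminf_{\varepsilon\to0}R_\infty(T;\beta,L)/\psi(p_\beta+2)\ge1.\tag{3.7}$$

These theorems are proved in Sections 6 and 7. They show that, in terms of first-order constants, the estimators $f^*_\mu$ form an essentially complete class among weakly adaptive estimators. For each such $T$, some $f^*_\mu$ is at least as good in sup-norm and at every point, on every class with $\beta<\beta^*$.

The measure can be eliminated from this description.

**Theorem 3.** *For any function $s:\mathbb T\to[0,1]$ the following are equivalent.*

(i) *There is an estimator $T$, sharp in sup-norm, with $\alpha_T(x;\beta,L)\le p_\beta+2s(x)$ for all $x$, all $\beta<\beta^*$ and all $L$.*

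(ii) *There is a weakly adaptive $T$ such that, for each $x$, this inequality holds for at least one pair $(\beta,L)$ with $\beta<\beta^*$.*

(iii) *$\dim_P\{x:s(x)\le t\}\le t$ for all $t\in[0,1]$.*

*Proof.* Clearly (i) implies (ii). Under (ii), the measure of Theorem 2 satisfies $d_\mu\le s$, and Lemma 1(i) below gives (iii). Under (iii), Lemma 1(ii) gives a measure with $d_\mu\le s$, and (i) holds with $T=f^*_\mu$. ∎

**Corollary 1.** *For every nonempty $A\subset\mathbb T$, every $\beta<\beta^*$ and every $L$,*

$$\min_T\ \sup_{x\in A}\alpha_T(x;\beta,L)=p_\beta+2\dim_P A,\tag{3.8}$$

*where the minimum is over weakly adaptive estimators. It is attained for all these $\beta,L$ by one estimator that is sharp in sup-norm. In particular, an estimator that is sharp in sup-norm and at every point of $A$ exists if and only if $\dim_P A=0$.*

*Proof.* By Lemma 1(i), $\sup_Ad_\mu\ge\dim_P A$ for every $\mu$, so (3.6) gives the lower bound. For the upper bound, apply Theorem 3 with $s=\dim_P A$ on $A$ and $s=1$ elsewhere. ∎

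For example, an estimator can be sharp in sup-norm and at all rational points. On the middle-third Cantor set the best level is $p_\beta+2\log2/\log3$.

A set of upper box dimension less than 1 has a null, nowhere dense closure. Hence $\{d_\mu<1\}$ is null and meagre. Outside such a set, a weakly adaptive estimator has level at least $p_\beta+2$ on every class with $\beta<\beta^*$. The Liouville numbers are residual and have Hausdorff dimension zero, so Hausdorff dimension cannot replace packing dimension in (3.8).

We next reverse the priorities. We require the level $p$ of the unbounded scale on a large set, and ask how much sup-norm adaptation is left.

**Theorem 4.** *Let $\dim_P A=s>0$, let $\beta_1>1/2$, and put $\bar\beta=\beta_1\max\{1,p/(2s)\}$.*

(i) *Suppose that $\alpha_T(x;\beta_1,L)\le p$ for some $L$ and all $x\in A$. Then for every finite $\beta>\bar\beta$,*

$$\limsup_{\varepsilon\to0}\ \varepsilon^{-(1-1/(2\beta))}\big(E_0\|T_\varepsilon\|_\infty^p\big)^{1/p}=\infty.$$

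(ii) *If $2s<p$, there is an estimator with level at most $p$ on $A$ for all $\beta\ge\beta_1$ and all $L$, and with $R_\infty(T;\beta,L)=O(\psi(1))$ for all $\beta\le\bar\beta$ and all $L$.*

Thus sup-norm adaptation stops at $\bar\beta$. If $p\le2$ and $A$ has positive measure, then $\bar\beta=\beta_1$. In that case even the zero function is estimated in sup-norm with no better exponent than that of the roughest class.

**Remark 3.** The two risks may have different powers. Let $\beta^*=\infty$, keep the power $p$ in sup-norm, and use a power $q\in[p,p+2]$ pointwise, so that the pointwise benchmark is the level $q$. Then simultaneous sharpness on $A$ is possible if and only if $\dim_P A\le(q-p)/2$. This is also proved in Sections 6 and 7.

## 4. Nonperiodic classes and the loss of efficiency

For an integer $\beta\ge1$, let $\widetilde{\mathcal W}(\beta,L)$ consist of the functions on $[0,1]$ with $f^{(\beta-1)}$ absolutely continuous and $\int_0^1(f^{(\beta)})^2\le L^2$. No boundary conditions are imposed. Let $\widetilde R_\infty$ be the maximal risk on this class in the sup-norm over $[0,1]$, and put

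$$\widetilde\psi=\max\Big\{\psi(p_\beta+2),\ \sqrt{2\beta}\;\psi(p_\beta)\Big\}.$$

The first term comes from the interior and the second from the endpoints.

**Theorem 5.** (i) *Let $\beta^*=m$ be a positive integer. There is an estimator $T$ such that*

$$\limsup_{\varepsilon\to0}\widetilde R_\infty(T;\beta,L)/\widetilde\psi\le1\quad\text{for all }\beta\in\{1,\dots,m\},\ L>0.$$

(ii) *Let $\beta^*\in(1,\infty]$ and let $T$ be weakly adaptive. Then*

$$\liminf_{\varepsilon\to0}\widetilde R_\infty(T;\beta,L)/\widetilde\psi\ge1\quad\text{for all integers }1\le\beta<\beta^*\text{ and all }L>0.$$

For $\beta<\beta^*$, the endpoint term is the larger one exactly when

$$(2\beta)^{2\beta/(2\beta-1)}>1+2/p_\beta.\tag{4.1}$$

If $p\ge2$ and $\beta<\beta^*=m$, then $1+2/p_\beta\le\beta+2$, so (4.1) holds. If $\beta^*=\infty$, it holds for all integers $\beta\ge1$ as soon as $p>2/3$.

Remark 4 of Tsybakov (1998) mentions an extension of that paper to nonperiodic classes under suitable assumptions. By Theorem 5(ii), for $p>2/3$ the sup-norm constant does not carry over to $\widetilde{\mathcal W}(\beta,L)$ when the norm is taken over the whole interval.

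The loss of efficiency changes as well. Following Definition 2 of that paper, fix $L$ and put

$$\mathrm{LEF}_m(\varepsilon)=\inf_T\max_{1\le\beta\le m}\frac{\widetilde R_\infty(T;\beta,L)}{\inf_{T'}\widetilde R_\infty(T';\beta,L)}.$$

Its periodic analogue is asymptotically at most $\sqrt{2(p+2)}$ for every $m$ [Tsybakov (1998), Theorem 3].

**Corollary 2.** *Let $\beta^*=m\ge2$, and let $\Lambda_m=\max_{1\le\beta<m}\widetilde\psi/\psi(2)$, a number depending only on $m$ and $p$. Then*

$$\Lambda_m\le\liminf_{\varepsilon\to0}\mathrm{LEF}_m(\varepsilon)\le\limsup_{\varepsilon\to0}\mathrm{LEF}_m(\varepsilon)\le2\Lambda_m,$$

*and $\Lambda_m\sim\frac12\sqrt{pm}$ as $m\to\infty$.*

## 5. Lemmas

Below, $c$ and $C$ are positive constants that do not depend on $\varepsilon,x$ or $f$, and $\varepsilon$ is small enough. Put

$$h_\beta=(\varepsilon^2\ell)^{1/2\beta},\qquad \varphi=h_\beta^{\beta-1/2}=\varepsilon\,\ell^{1/2}h_\beta^{-1/2}.$$

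Then $\psi(a)$ is a constant multiple of $\varphi$. The notation $h\asymp h_\beta$ means that $h=h(\varepsilon)$ and that $h/h_\beta$ stays between two positive constants. In that case $\log(1/h)\sim\ell/\beta$. The lemmas of this section are proved in the Appendix.

The first lemma is a form of the known duality between packing dimension and upper local dimensions [Tricot (1982), Cutler (1995); see also Lutz (2016)].

**Lemma 1.** (i) *For every $\mu$ and every $t\in[0,1]$, $\dim_P\{d_\mu\le t\}\le t$.*

(ii) *If $s$ satisfies condition* (iii) *of Theorem 3, then $d_\mu\le s$ everywhere for some $\mu$.*

Rule (3.2) makes sense for any family $\{\hat f_h,h\in H\}$ of linear estimators. Write $\hat f_h=f+B_h+Z_h$, where $B_h$ is the bias and $Z_h$ is a centered Gaussian process whose law does not depend on $f$. Define

$$X(x)=\max_{h\in H}\big(|Z_h(x)|-\eta_h(x)\big)_+.$$

**Lemma 2.** *For all $x$ and all $h\in H$,*

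$$|f^*(x)-f(x)|\le\eta_h(x)+\max_{h'\in H,\,h'\le h}|B_{h'}(x)|+|Z_h(x)|+X(x).$$

We use three properties of the family. The last two refer to a class with parameters $\beta,L$ and must hold uniformly over $f$ in this class.

**(A)** The processes $Z_h/\sigma_h$ are piecewise continuous, and $\sigma_h(x)\le C\varepsilon h^{-1/2}$. For every $h\in H$ and every interval $I$ of length at most $h$, the variable $\zeta_{h,I}=\sup_I|Z_h|/\sigma_h$ has expectation at most $C$.

**(B)** For $h\in H$ with $h\asymp h_\beta$, uniformly in $x$,

$$\sigma_h(x)\le(1+o(1))\,k_h(x)\,v_\beta\,\varepsilon h^{-1/2},\qquad \max_{h'\le h}|B_{h'}(x)|\le(1+o(1))\,k_h(x)\,Lb_\beta h^{\beta-1/2},$$

where the factor $k_h(x)$ is specified with the family.

**(C)** For each fixed $R\ge1$, the nonrandom set

$$S_f=\Big\{x:\ \max_{h\in H,\,h\le Rh_\beta}|B_h(x)|>\varphi/R\Big\}$$

is covered by $O(\ell^2)$ intervals of length $h_\beta$.

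**Lemma 3.** *Assume* (A), *and let $q>0$.*

(i) *If $\lambda_h\ge\lambda_h^\mu$ for all $h\in H$, then $E\|X\|_\infty^p=o\big(\varepsilon^{p(1-1/(2\beta^*))}\big)$.*

(ii) *If $\lambda_h(x)\ge q\log(1/h)$ for all $h\in H$, then $EX(x)^q=o(\varepsilon^q)$.*

(iii) *If $h\asymp h_\beta$, then $E\sup_S|Z_h|^q=o(\varphi^q)$, uniformly over nonrandom sets $S$ covered by $C\ell^2$ intervals of length $h_\beta$.*

**Lemma 4.** *The family* (3.1) *satisfies* (A). *On each $\mathcal W(\beta,L)$ it satisfies* (C), *and* (B) *with $k_h\equiv1$.*

Let $\rho(x)=\min(x,1-x)$.

**Lemma 5.** *For each integer $m\ge1$ and each $\delta>0$ there are a number $D$ and a family of linear estimators on $[0,1]$ satisfying* (A). *On each $\widetilde{\mathcal W}(\beta,L)$ with $\beta\le m$, this family satisfies* (C), *and* (B) *with*

$$k_h(x)=\begin{cases}1+\delta,&\rho(x)\ge Dh,\\ (1+\delta)\sqrt{2\beta},&\rho(x)<Dh.\end{cases}$$

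The last lemma supplies the least favorable functions. Fix a countable subset of $C_c^\infty(\mathbb R)\setminus\{0\}$ that is dense in the Sobolev space $H^n(\mathbb R)$ for every integer $n$, and hence in every $H^\beta(\mathbb R)$. Normalize its elements in $L_2$ and call the resulting set $\mathcal G$. For $g\in\mathcal G$ choose $D_g$ with $\operatorname{supp}g\subset(-D_g,D_g)$. When $h<1$ and $2D_gh<1$, define on $\mathbb T$

$$g_{x,h,a}(t)=\varepsilon\big(a\log(1/h)\big)^{1/2}h^{-1/2}g\Big(\frac{t-x}h\Big),\qquad |t-x|\le1/2.$$

Its squared $L_2$ norm is $a\varepsilon^2\log(1/h)$.

**Lemma 6.** (i) *Let $\beta>1/2$, $L>0$ and $0<a'<a$. There are $g\in\mathcal G$ and $h\in H$ with $h\asymp h_\beta$ such that, for small $\varepsilon$ and all $x$,*

$$g_{x,h,a}\in\mathcal W(\beta,L),\qquad g_{x,h,a}(x)\ge\psi(a').$$

(ii) *For an integer $\beta\ge1$ and $a>0$ there is $f\in\widetilde{\mathcal W}(\beta,L)$ with $\|f\|_2^2\le a\varepsilon^2\ell/\beta$ and $f(0)=\sqrt{2\beta}\,\psi(a)$.*

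## 6. Proofs of the upper bounds

Fix a class and a family satisfying (A)–(C). Let $a>0$, and let $h$ be the element of $H$ nearest to $h(a)$, so that $h/h(a)\to1$. Suppose that

$$\lambda_h(x)\le(a+o(1))\,\ell/\beta.\tag{6.1}$$

Then Lemma 2, property (B) and (2.1) give

$$|f^*(x)-f(x)|\le(1+o(1))\,k_h(x)\,\psi(a)+|Z_h(x)|+X(x).\tag{6.2}$$

This bound is uniform in $f$, and uniform in $x$ wherever (6.1) is. Terms whose $p$th moments are $o(\varphi^p)$ do not affect the limiting constant. This follows from Minkowski's inequality if $p\ge1$, and from subadditivity of $u\mapsto u^p$ if $p<1$.

**Proof of (3.5).** Fix $x$ and take $a=p_\beta+2d_\mu(x)$. We have $p\log_+(h^*/h)=(p_\beta+o(1))\ell/\beta$, so (6.1) follows from the definition of $d_\mu$. By Lemma 4, (6.2) holds with $k_h=1$. By Lemma 3(i) and (iii), its last two terms have $p$th moments $o(\varphi^p)$. ∎

**Proof of (3.4).** Take $a=p_\beta+2$. Since $\mu_h\ge h$, condition (6.1) holds uniformly in $x$. We use (6.2) on the set $S_f$ of property (C).

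Outside $S_f$ we use the largest $\bar h\in H$ not exceeding $Rh_\beta$. Since $\lambda_{\bar h}\le2(p+2)\ell$, property (A) gives $\eta_{\bar h}\le CR^{-1/2}\varphi$, with $C$ independent of $R$. Also $|Z_{\bar h}|\le\eta_{\bar h}+X$. Lemma 2 therefore yields

$$|f^*(x)-f(x)|\le\big(2CR^{-1/2}+R^{-1}\big)\varphi+2X(x),\qquad x\notin S_f.$$

Fix $R$ so large that the first term is at most $\psi(a)$. Then

$$\|f^*-f\|_\infty\le(1+o(1))\psi(a)+\sup_{S_f}|Z_h|+2\|X\|_\infty.$$

By (C) and Lemma 3, the last two terms have $p$th moments $o(\varphi^p)$, uniformly in $f$, whenever $\beta\le\beta^*$. ∎

**Proof of Theorem 4(ii).** Take $\beta^*=\bar\beta=p\beta_1/(2s)$. By Lemma 1(ii), choose $\mu$ with $d_\mu\le s$ on $A$. Apply (3.2) with

$$\lambda_h=\max\{\lambda_h^\mu,\ p\log(1/h)\}.$$

For $\beta\ge\beta_1$ we have $p(1-\beta/\bar\beta)_++2s\le p$. Hence (6.1) holds with $a=p$ at each $x\in A$. The level is at most $p$ by (6.2) and Lemma 3(ii), (iii).

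Moreover, $\lambda_h^\mu\le\lambda_h\le(p+2)\log(1/h)$. The proof of (3.4) thus applies with $a=p+2$ for all $\beta\le\bar\beta$. ∎

The same argument proves sufficiency in Remark 3. Take $\beta^*=\infty$, a measure with $d_\mu\le(q-p)/2$ on $A$, and $\lambda_h=\max\{\lambda^\mu_h,q\log(1/h)\}$. Use $a=q$ on $A$ and $a=p+2$ in sup-norm.

**Proof of Theorem 5(i).** Fix $\delta>0$. Apply (3.2) to the family of Lemma 5, with $\lambda_h=\lambda_h^\mu$, where $\mu$ has density proportional to $1/(\rho\log^2\rho)$.

Consider the boundary zone $\{\rho\le\ell h_\beta\}$. If $x$ lies in it and $h\asymp h_\beta$, then $[x-h,x+h]$ contains an interval of length $h/2$ on which $h/2\le\rho\le C\ell h$. Hence $\mu_h(x)\ge c\ell^{-3}$, and (6.1) holds uniformly in the zone with $a=p_\beta+\delta$. The zone is covered by $O(\ell)$ intervals of length $h_\beta$. By (6.2) and Lemma 3, the largest error in it is at most

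$$(1+\delta+o(1))\sqrt{2\beta}\,\psi(p_\beta+\delta)$$

plus a term with $p$th moment $o(\varphi^p)$.

Outside the zone, $k_h=1+\delta$ for $h\asymp h_\beta$. The proof of (3.4) bounds the largest error there by $(1+\delta+o(1))\psi(p_\beta+2)$ plus a term of the same kind. The estimator $T^{(\delta)}$ so obtained satisfies

$$\limsup_{\varepsilon\to0}\widetilde R_\infty(T^{(\delta)};\beta,L)/\widetilde\psi\le1+r(\delta),$$

where $r(\delta)>0$ is independent of $\beta\le m$ and $L$, and $r(\delta)\to0$ as $\delta\to0$.

Enumerate the positive rationals. Choose $\varepsilon_i\downarrow0$ so that, for $\varepsilon\le\varepsilon_i$, the risk ratio of $T^{(1/i)}$ is at most $1+2r(1/i)$ for all $\beta\le m$ and the first $i$ rationals $L$. Use $T^{(1/i)}$ when $\varepsilon_{i+1}<\varepsilon\le\varepsilon_i$. This proves the assertion for rational $L$. It extends to all $L$, because the classes increase with $L$ and $\widetilde\psi$ is proportional to $L^{1/2\beta}$. ∎

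## 7. Proofs of the lower bounds

Let $T$ be weakly adaptive and define the events

$$\Omega_h=\{\|T_\varepsilon\|_\infty\ge\varepsilon h^{-1/2}\}.$$

We begin with two observations, for $\beta<\beta^*$ and $h\asymp h_\beta$. Both hold along any sequence $\varepsilon\to0$.

First, an estimator that is accurate at a peak must detect it. Suppose that $f(x)\ge c_1\varphi$ and $E_f|T_\varepsilon(x)-f(x)|^p\le(c_2\varphi)^p$, where $0<c_2<c_1$. Outside $\Omega_h$ the error at $x$ is at least $(c_1-o(1))\varphi$, since $\varepsilon h^{-1/2}=o(\varphi)$. Markov's inequality gives, for small $\varepsilon$,

$$P_f(\Omega_h)\ge\tau,\tag{7.1}$$

where $\tau>0$ is a rational number depending only on $c_2/c_1$ and $p$.

Second, only a limited number of peaks can be detected. By (2.2) and Markov's inequality,

$$P_0(\Omega_h)\le h^{p/2}\varepsilon^{-p/(2\beta^*)-o(1)}=h^{p_\beta/2-o(1)}\to0.$$

Suppose that $M\ge1$ functions with disjoint supports and squared norms at most $(a+o(1))\varepsilon^2\log(1/h)$ all satisfy (7.1). Proposition 1 of the Appendix gives

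$$P_0(\Omega_h)\ge c\min\{1,Mh^{a/2+o(1)}\}.$$

Comparing the two bounds, we obtain

$$M\le h^{-(a-p_\beta)/2-o(1)}.\tag{7.2}$$

**Proof of (3.6).** We construct the measure without reference to a particular class. Enumerate as $\omega_1,\omega_2,\dots$ all triples $(g,a,\tau)$ with $g\in\mathcal G$ and with $a,\tau$ positive rationals. Let $\varepsilon=e^{-k}$, $k\ge2$, and denote the corresponding grid by $H_k$. For $h\in H_k$ and $\omega_n=(g,a,\tau)$, put

$$\Sigma_{n,k,h}=\{x\in\mathbb T:\ P_{g_{x,h,a}}(\Omega_h)\ge\tau\}$$

if $2D_gh<1$, and let this set be empty otherwise.

Choose a maximal subset $N_{n,k,h}$ of $\Sigma_{n,k,h}$ with mutual distances at least $2D_gh$. It is finite. Let $\nu_{n,k,h}$ be the uniform distribution on it, or Lebesgue measure if it is empty. Since $H_k$ has at most $2k^2$ elements, there is $c_0>0$ for which

$$\mu=c_0\sum_{n\ge1}\sum_{k\ge2}\sum_{h\in H_k}2^{-n}k^{-4}\,\nu_{n,k,h}$$

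is a probability measure.

Now fix $x$, $\beta<\beta^*$ and $L$. We may assume that the level is finite. Take numbers

$$\alpha_T(x;\beta,L)<a''<a'<a,$$

with $a$ rational, and take $g$ and $h$ from Lemma 6(i). For small $\varepsilon$, the function $g_{x,h,a}$ belongs to the class and has height at least $\psi(a')$ at $x$, while $R_x(T;\beta,L)\le\psi(a'')$. Thus (7.1) holds for it, with some rational $\tau$.

Let $n$ be the index of $(g,a,\tau)$, and let $h^{(k)}$ be the value of $h$ at $\varepsilon=e^{-k}$. Then $x\in\Sigma_{n,k,h^{(k)}}$ for all large $k$. By maximality, $x$ is within distance $r_k=2D_gh^{(k)}$ of $N_{n,k,h^{(k)}}$. The peaks centered at the points of this set have disjoint supports, so its cardinality obeys (7.2). Consequently,

$$\mu([x-r_k,x+r_k])\ge\frac{c_0\,2^{-n}k^{-4}}{\operatorname{card}N_{n,k,h^{(k)}}}\ge r_k^{(a-p_\beta)/2+o(1)}\qquad(k\to\infty).$$

Here $\log(1/r_k)\sim k/\beta$, so $\log r_{k+1}/\log r_k\to1$. By monotonicity in the radius, the same bound holds for all radii tending to zero. Thus $d_\mu(x)\le(a-p_\beta)/2$. Let $a$ decrease to $\alpha_T(x;\beta,L)$. ∎

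The pointwise power entered only through Markov's inequality in (7.1). Hence (3.6) also holds for levels defined with any other pointwise power. With Lemma 1(i), this proves necessity in Remark 3.

**Proof of (3.7).** Otherwise $R_\infty(T;\beta,L)\le\psi(a'')$ along a sequence, for some $0<a''<a'<a<p_\beta+2$. By Lemma 6(i), (7.1) then holds for $g_{x,h,a}$ at all $x$. At least $c/h$ of these functions have disjoint supports. Inequality (7.2) gives $a\ge p_\beta+2$, a contradiction. ∎

**Proof of Theorem 4(i).** If the upper limit is finite for some $\beta>\bar\beta$, then $T$ is weakly adaptive with $\beta^*=\beta>\beta_1$. Corollary 1 gives $p\ge p(1-\beta_1/\beta)+2s$. Thus $\beta\le p\beta_1/(2s)\le\bar\beta$, a contradiction. ∎

**Proof of Theorem 5(ii).** Since $\mathcal W(\beta,L)\subset\widetilde{\mathcal W}(\beta,L)$, the bound by $\psi(p_\beta+2)$ follows from (3.7). Suppose that

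$$\widetilde R_\infty(T;\beta,L)\le\sqrt{2\beta}\,\psi(a')$$

along a sequence, where $0<a'<a<p_\beta$. The function of Lemma 6(ii) then satisfies (7.1), with $x=0$ and $h=h_\beta$. Inequality (7.2) with $M=1$ gives $a\ge p_\beta$, a contradiction. ∎

**Proof of Corollary 2.** Theorem 2 of Tsybakov (1998) states, in particular, that $\inf_TR_\infty(T;\beta,L)\ge(1/2-o(1))\psi(2)$ for fixed $\beta$ and $L$. This bound passes to the larger nonperiodic class. Theorem 5(i), applied with $m=\beta$, gives an upper bound. Together they yield

$$(1/2-o(1))\,\psi(2)\le\inf_T\widetilde R_\infty(T;\beta,L)\le(1+o(1))\,\psi(2).\tag{7.3}$$

For $\beta=m$ we have $\widetilde\psi/\psi(2)=1\le\Lambda_m$. Hence Theorem 5(i) and (7.3) give the bound $2\Lambda_m$.

Now choose $T_\varepsilon$ attaining $\mathrm{LEF}_m(\varepsilon)$ to within $o(1)$. Its risk on the class of order $m$ is $O(\psi(2))$, so it is weakly adaptive with $\beta^*=m$. Theorem 5(ii) and (7.3) give the lower bound $\Lambda_m$.

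Finally, for $\beta<m$,

$$\frac{\widetilde\psi}{\psi(2)}=\max\Big\{(1+p_\beta/2)^{(2\beta-1)/4\beta},\ (\beta p_\beta)^{1/2}(2/p_\beta)^{1/4\beta}\Big\}.$$

The first term is bounded. The second is $O(m^{1/4})$ for $\beta\le\sqrt m$. For $\sqrt m<\beta<m$ we have $p/m\le p_\beta\le p$, so $(2/p_\beta)^{1/4\beta}\to1$ uniformly as $m\to\infty$. It remains to note that $\max_\beta\beta p_\beta\sim pm/4$. ∎

## APPENDIX

### A1. An inequality for many alternatives

The following is a version of the mixture argument of Tsybakov (1998, Theorem 6(i) and Section 7), with the number of alternatives left free.

**Proposition 1.** *Let $f_1,\dots,f_M$ be orthogonal in $L_2[0,1]$, with $\|f_i\|_2^2\le\lambda\varepsilon^2$. Let $\Omega$ be an event with $P_{f_i}(\Omega)\ge\tau>0$ for all $i$. Then*

$$P_0(\Omega)\ge c\min\big\{1,\ M\exp(-\lambda/2-C\sqrt\lambda)\big\},$$

*where $c$ and $C$ depend only on $\tau$.*

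*Proof.* Put $V_i=dP_{f_i}/dP_0$. Under $P_{f_i}$, the variable $\log V_i$ is normal with mean at most $\lambda/2$ and variance at most $\lambda$. For a suitable $C$, the number $K=\exp(\lambda/2+C\sqrt\lambda)$ therefore satisfies $P_{f_i}(V_i>K)\le\tau/4$.

By orthogonality, $E_{f_i}V_j=1$ for $j\ne i$. Hence $P_{f_i}(\sum_{j\ne i}V_j>4M/\tau)\le\tau/4$. The event

$$\Omega'=\Omega\cap\Big\{\sum_jV_j\le K+4M/\tau\Big\}$$

thus has probability at least $\tau/2$ under each $P_{f_i}$. Summing over $i$ gives

$$M\tau/2\le E_0\Big(1_{\Omega'}\sum_jV_j\Big)\le(K+4M/\tau)\,P_0(\Omega).\qquad∎$$

### A2. Proofs of Lemmas 1–6

**Proof of Lemma 1.** (i) The case $t=1$ is trivial. Let $t<t'<1$. The set $\{d_\mu\le t\}$ is covered by the sets

$$A_n=\{x:\ \mu([x-h,x+h])\ge h^{t'}\text{ for all }h\le1/n\}.$$

For $h\le1/n$, a subset of $A_n$ with mutual distances greater than $2h$ has at most $h^{-t'}$ points. So $A_n$ has upper box dimension at most $t'$. Let $t'\downarrow t$.

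(ii) For each rational $t>0$, the set $\{s<t\}$ is a countable union of sets of packing dimension less than $t$. It is therefore covered by countably many nonempty sets of upper box dimension less than $t$. List all these sets, each with its value of $t$, as $(A_n,t_n)$.

Let $\nu_{n,k}$ be uniform on a smallest $2^{-k}$-net of $A_n$, and let $\mu$ be proportional to $\sum_{n,k\ge1}2^{-n}k^{-2}\nu_{n,k}$. For $x\in A_n$ and large $k$,

$$\mu([x-2^{-k},x+2^{-k}])\ge c\,2^{-n}k^{-2}2^{-kt_n}.$$

Hence $d_\mu(x)\le t_n$. It follows that $d_\mu(x)\le t$ for every rational $t>s(x)$. ∎

**Proof of Lemma 2.** Omit the argument $x$, and let $h$ be the $j$th bandwidth. By (3.2), $|u_j-f|\le\eta_h+|B_h|+|Z_h|$.

If $u'$ is the projection of a real number $u$ on a closed interval $I$, then

$$|u'-f|\le\max\{|u-f|,\operatorname{dist}(f,I)\}.$$

At a later step, with bandwidth $h'<h$, this distance equals $(|B_{h'}+Z_{h'}|-\eta_{h'})_+$, which is at most $|B_{h'}|+X$. Induction over the remaining steps gives the result. ∎

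**Proof of Lemma 3.** By (A) and the Borell–Tsirelson–Ibragimov–Sudakov inequality [Adler and Taylor (2007), Theorem 2.1.1],

$$P(\zeta_{h,I}>C+u)\le e^{-u^2/2},\qquad u\ge0.\tag{A.1}$$

Put $\lambda_I=\inf_I\lambda_h$. For small $\varepsilon$ we have $\ell^{1/4}-C\ge\ell^{1/4}/\sqrt2$, and so

$$P\big(\zeta_{h,I}>\lambda_I^{1/2}+\ell^{1/4}+u\big)\le\exp\big(-\lambda_I/2-\sqrt\ell/4-u^2/2\big).$$

Integration in $u$ gives

$$E\sup_I(|Z_h|-\eta_h)_+^q\le C\varepsilon^qh^{-q/2}e^{-\lambda_I/2}e^{-\sqrt\ell/4}.\tag{A.2}$$

For (i), divide $[0,1]$ into $\lceil1/h\rceil$ equal intervals $I$. Their closed $h$-neighborhoods have bounded overlap, so $\sum_I\sup_I\mu_h\le C$. By (3.3),

$$\sum_Ih^{-p/2}e^{-\lambda_I/2}\le C(h^*)^{-p/2}.$$

Sum (A.2), with $q=p$, over $I$ and over the at most $2\ell^2$ bandwidths. Since $\ell^2e^{-\sqrt\ell/4}\to0$, this proves (i).

For (ii), use (A.2) with $I=\{x\}$ and sum over $h$.

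For (iii), cover $S$ by $O(\ell^2)$ intervals of length $h$. By (A.1) and the union bound, the maximum of the corresponding $\zeta_{h,I}$ has $q$th moment $O((\log\ell)^{q/2})$. Since $\sigma_h\le C\varphi\ell^{-1/2}$, the assertion follows. ∎

**Proof of Lemma 4.** Write $\gamma=\gamma(h)$ and $w_k=(1+|2\pi kh|^{2\gamma})^{-1}$, so that $\sigma_h^2=\varepsilon^2\sum_kw_k^2$. Comparison with an integral gives

$$|h\sigma_h^2/\varepsilon^2-v_\gamma^2|\le h.\tag{A.3}$$

For all $\gamma\ge1/2$ we have $1/(4\pi)\le v_\gamma^2\le2/\pi$. Hence $\sigma_h$ is of exact order $\varepsilon h^{-1/2}$, uniformly in $H$. Since $w_k\le|2\pi kh|^{-1}$ for $k\neq0$,

$$E(Z_h(x)-Z_h(y))^2\le\frac{\varepsilon^2}{h^2}\sum_{k\ne0}\min\{(\pi k)^{-2},|x-y|^2\}\le C\,\frac{\varepsilon^2}{h}\,\frac{|x-y|}h.\tag{A.4}$$

Dudley's entropy bound [Adler and Taylor (2007), Section 1.3] now gives continuity and (A).

Let $h\asymp h_\beta$. Then $\gamma\to\beta$, and (A.3) gives the first part of (B). Because $h^{2\gamma(h)}=\varepsilon^2$, we have $w_k=(1+\varepsilon^2|2\pi k|^{2\gamma(h)})^{-1}$. So $1-w_k$ is nondecreasing in the bandwidth. For $h'\le h$, the $k$th Fourier coefficient of $B_{h'}$ therefore has modulus at most

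$$h^\beta\,\Gamma(2\pi kh)^{1/2}\,|2\pi k|^\beta|\theta_k|,\qquad \Gamma(t)=\frac{|t|^{4\gamma-2\beta}}{(1+|t|^{2\gamma})^2}.\tag{A.5}$$

For small $\varepsilon$, $\Gamma(t)\le\min(1,|t|^{-2\beta})$. By dominated convergence, $h\sum_k\Gamma(2\pi kh)\to b_\beta^2$. The Cauchy–Schwarz inequality gives the second part of (B).

For (C), let $h$ be the largest element of $H$ not exceeding $Rh_\beta$, and fix $0<\kappa<\min(1,\beta-1/2)$. From (A.5) and $|e^{iu}-1|\le2|u|^\kappa$ we get, for all $h'\le h$,

$$\|B_{h'}\|_2^2\le C\varphi^2h_\beta,\qquad |B_{h'}(x)-B_{h'}(y)|\le C\varphi\,(|x-y|/h_\beta)^\kappa.$$

If $|B_{h'}(x)|>\varphi/R$, the second inequality shows that $|B_{h'}|>\varphi/(2R)$ within distance $ch_\beta$ of $x$. By the first, only a bounded number of such neighborhoods can be disjoint. Thus $\{|B_{h'}|>\varphi/R\}$ is covered by $O(1)$ intervals of length $h_\beta$. Take the union over $h'$. ∎

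**Two extremal kernels.** The remaining proofs use the extremal functions for the value at a point, on the line and on the half-line. The half-line constant is known [Kalyabin (2004)]. We include the short calculation.

Let $K_\beta(t)=(2\pi)^{-1}\int e^{i\omega t}(1+|\omega|^{2\beta})^{-1}d\omega$. Defining the norm of a fractional derivative by the multiplier $|\omega|^\beta$, we have by Plancherel's formula

$$\|K_\beta\|_2=v_\beta,\qquad\|K_\beta^{(\beta)}\|_2=b_\beta,\qquad K_\beta(0)=v_\beta^2+b_\beta^2=2\beta b_\beta^2.\tag{A.6}$$

Now let $n\ge1$ be an integer. Let $Q$ be the monic polynomial with roots $ie^{i(2j-1)\pi/2n}$, $j=1,\dots,n$. It has real coefficients, its roots lie in the left half-plane, and $Q(z)Q(-z)=1+(-1)^nz^{2n}$. Its coefficient of $z^{n-1}$ is

$$\sum_{j=1}^n\sin\frac{(2j-1)\pi}{2n}=\frac1{\sin(\pi/2n)}.$$

Let $G$ solve $Q(d/dt)G=0$ on $[0,\infty)$, with $G^{(n-1)}(0)=1$ and $G^{(j)}(0)=0$ for $0\le j<n-1$. It decays exponentially with all its derivatives, and its Laplace transform is $1/Q$. Hence

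$$\|G\|_2^2=\frac1{2\pi}\int\frac{d\omega}{1+\omega^{2n}}=2nb_n^2=\frac1{2n\sin(\pi/2n)}.$$

Put $K_n^+=-G^{(n)}$ on $[0,\infty)$. The differential equation gives $(K_n^+)^{(n)}=(-1)^nG$ and $K_n^+(0)=1/\sin(\pi/2n)=2n\|G\|_2^2$. Integration by parts gives $K_n^+(0)=\|K_n^+\|_2^2+\|G\|_2^2$. Therefore, with norms taken on the half-line,

$$\|K_n^+\|_2=\sqrt{2n}\,v_n,\qquad\|(K_n^+)^{(n)}\|_2=\|G\|_2=\sqrt{2n}\,b_n,\qquad K_n^+(0)=2nK_n(0).\tag{A.7}$$

**Proof of Lemma 5.** Let $n\le m$, and extend $G$ and $K_n^+$ by zero to the negative half-line. In the sense of distributions, both $K_n$ and $K_n^+$ have the form $\delta_0+U^{(n)}$, where $\delta_0$ is the Dirac mass. For $K_n$ take $U=(-1)^{n+1}K_n^{(n)}$, and for $K_n^+$ take $U=-G$. For any compactly supported kernel $K$ of this form, with $U\in L_2$ compactly supported,

$$\int K(u)f(x+hu)\,du-f(x)=(-h)^n\int U(u)f^{(n)}(x+hu)\,du.\tag{A.8}$$

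We modify $U$ in two steps. First multiply it by a smooth cutoff equal to 1 on a large interval around zero. Since $U$ is smooth away from zero and decays exponentially with its derivatives, the change is smooth and arbitrarily small in $H^n$.

Next, if $n<m$, let $M_j$ be the $j$th moment of the truncated function and subtract

$$\sum_{j=0}^{m-n-1}M_j\,r^{-1-j}\chi_j(\cdot/r).$$

Here $\chi_j\in C_c^\infty(0,1)$, and $\int t^i\chi_j(t)\,dt$ equals 1 for $i=j$ and 0 for the other $i<m-n$. This removes the moments of order less than $m-n$, and the correction tends to zero in $H^n$ as $r\to\infty$.

We obtain finitely many kernels of bounded variation, supported in $[-D,D]$ or in $[0,D]$, respectively. By (A.8) they reproduce polynomials of degree less than $m$. The $L_2$ norms of $K$ and $U$ can be kept below $1+\delta$ times their values in (A.6) and (A.7).

For $h\in H$ let $n(h)$ be an element of $\{1,\dots,m\}$ nearest to $\gamma(h)$, and put

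$$\hat f_h(x)=\frac1h\int_0^1K\Big(\frac{t-x}h\Big)\,dY(t).$$

Here $K$ is the two-sided kernel of index $n(h)$ if $\rho(x)\ge Dh$, the one-sided kernel if $x<Dh$, and its reflection if $x>1-Dh$.

Bounded variation gives $\|K(\cdot+u)-K\|_2^2\le C|u|$. So the final bound of (A.4) holds on each of the three pieces. Also $\sigma_h(x)=\varepsilon h^{-1/2}\|K\|_2$, and (A) follows as before.

For $\beta\le m$ and every $h'\in H$, Taylor's formula gives

$$|B_{h'}(x)|\le C(h')^{\beta-1/2}\,\|f^{(\beta)}\|_{L_2([x-Dh',\,x+Dh']\cap[0,1])}.\tag{A.9}$$

Let $h\asymp h_\beta$ and $h'\le h$. Then $n(h)=\beta$, which gives the bound on $\sigma_h$ in (B). If $n(h')=\beta$, the bias bound follows from (A.8), the Cauchy–Schwarz inequality and $k_{h'}\le k_h$. Otherwise $\gamma(h')\le\beta-1/2$, so $h'=o(h_\beta)$ uniformly, and (A.9) is $o(\varphi)$. This proves (B).

Finally, if $x\in S_f$, then by (A.9) the integral of $(f^{(\beta)})^2$ over the $DRh_\beta$-neighborhood of $x$ is at least a positive constant. Only a bounded number of such neighborhoods can be disjoint, which proves (C). ∎

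**Proof of Lemma 6.** Put

$$\nu=\varepsilon(a\ell/\beta)^{1/2}=L\sqrt{2\beta-1}\,h(a)^\beta,\qquad g_0=K_\beta/v_\beta.$$

By (A.6) and (2.1),

$$\|g_0\|_2=1,\qquad \nu\,h(a)^{-\beta}\|g_0^{(\beta)}\|_2=L,\qquad \nu\,h(a)^{-1/2}g_0(0)=\psi(a).\tag{A.10}$$

(i) Choose $u>1$ with $u^{-1/2}\psi(a)>\psi(a')$, and let $h\in H$ be nearest to $uh(a)$. For $g\in\mathcal G$ write $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$. The squared Sobolev seminorm of $g_{x,h,a}$ on the circle is

$$a\varepsilon^2\log(1/h)\;h^{-2\beta}\cdot h\sum_k|2\pi kh|^{2\beta}|\hat g(2\pi kh)|^2.$$

It does not depend on $x$. By convergence of the Riemann sum and (A.10), it tends to

$$L^2u^{-2\beta}\|g^{(\beta)}\|_2^2\big/\|g_0^{(\beta)}\|_2^2.$$

Also $g_{x,h,a}(x)/\psi(a)\to u^{-1/2}g(0)/g_0(0)$. Evaluation at zero is continuous on $H^\beta(\mathbb R)$, so any $g\in\mathcal G$ close enough to $g_0$ in this space has both required properties.

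(ii) Put $g^+=K_\beta^+/\|K_\beta^+\|_2$. By (A.7), the norms of $g^+$ and of its $\beta$th derivative on the half-line equal those of $g_0$ on the line, while $g^+(0)=\sqrt{2\beta}\,g_0(0)$. By (A.10), the restriction of $\nu\,h(a)^{-1/2}g^+(t/h(a))$ to $[0,1]$ is the required function. ∎
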